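# SHORT PROOFS FOR PAC ITEM SELECTION BY DYNAMIC ELIMINATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit best-item identification from winner feedback on subsets of size $n_s$. The *Dynamic Elimination* (*DE*) algorithm has been claimed to be $(\epsilon,\delta)$-PAC with worst-case sample complexity $O(\frac{n}{\epsilon^2}\ln\frac{n}{n_s\delta})$. We prove the sample complexity by a short count, and we show that the PAC claim is false as stated. We then give two repairs, each proved from one supermartingale. The first keeps the elimination rules of *DE* and attains the claimed bound when $n_s\le(n/\delta)^{1-c}$ for a fixed $c>0$. The second changes which items are compared and attains it for every $n_s$, provided the played set may shrink once fewer than $n_s$ items survive. If it may not, an extra $n_s\ln(n_s)/\epsilon^2$ term suffices, and no algorithm can avoid that term.

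## 1 INTRODUCTION

Selecting a good item from observed choices is a basic task in search and recommendation. In a standard model, a learner repeatedly offers $n_s$ of $n$ items and sees a winner drawn from the Plackett-Luce (PL) distribution (Saha & Gopalan, 2019). The *DE* algorithm of Anonymous (n.d.) replaces an item as soon as it looks inferior. The main theorem of that paper, its Theorem 1, asserts that *DE* is $(\epsilon,\delta)$-PAC and always stops within $O(B)$ plays, where

$$B=\frac{n}{\epsilon^2}\ln\frac{n}{n_s\delta}.$$

Its proof uses seven lemmas, an analysis of inherited estimates, and a case analysis of elimination times.

The literal statement cannot be proved. *DE* checks a fixed-sample confidence bound after every play, and its worst-case error probability is at least $1-1/n-o(1)$ as $\epsilon\to0$. We therefore look for the simplest proofs that deliver the stated guarantee after a repair. Our contributions are threefold:

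1. We prove the sample complexity claim for *DE* by counting wins. After changing the confidence radius and one parameter, we prove correctness in one paragraph (Theorem 1).
2. We show that a repair is needed (Proposition 1). If every set must contain exactly $n_s$ items, no algorithm attains $O(B)$ for all $n_s$ (Proposition 2).
3. We obtain the full guarantee, with $\ln\frac1\delta$ in place of $\ln\frac{n}{n_s\delta}$, by comparing items in disjoint pairs inside the played set (Theorem 2). Its proof, in Appendices A.3 and A.4, is independent of the other results.

## 2 RELATED WORK

Median elimination (Even-Dar et al., 2006) finds a PAC-best bandit arm in $O(\frac n{\epsilon^2}\ln\frac1\delta)$ samples by halving the candidates under geometrically decreasing tolerances. *Knockout* (Falahatgar et al., 2017) attains the same rate when only two items are played at a time. Our second algorithm takes its tournament and its tolerance schedule from these works.

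The closest results for larger sets are due to Saha & Gopalan (2019). With fixed-size sets, their running-winner algorithm *Trace-the-Best* uses $O(\frac n{\epsilon^2}\ln\frac n\delta)$ plays, and *Divide-and-Battle* uses $O(\frac n{\epsilon^2}\ln\frac{n_s}\delta)$. Neither bound is $O(B)$ for all $n_s$. Their *Halving-Battle* allows smaller sets and uses $O(\frac n{\epsilon^2}\ln\frac1\delta)$ plays. It combines a coupling lemma for pairwise estimates with median elimination, which requires controlling how many poor items overtake a good one. Our proof of this rate follows one item against one opponent per round. It needs no coupling, no median, and no estimate of how many plays a pair wins.

Several other ingredients are borrowed. The monotone running winner comes from *Trace-the-Best*, and a padded final round appears in Saha & Gopalan (2020). Ren et al. (2018) bound plays by capping each item's wins. Elimination by a lead, with a shrinking or fixed threshold, appears in Paulson (1964) and Levin & Robbins (1981). Our two lemmas are line-crossing inequalities of the kind surveyed by Howard et al. (2020). The iterated-logarithm obstruction behind Proposition 1 is classical (Farrell, 1964), and Proposition 2 uses the standard second-moment change of measure.

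## 3 PRELIMINARIES AND PROBLEM SETUP

**Notation** Throughout, $[n]=\{1,\dots,n\}$, $2\le n_s\le n$ and $0<\epsilon,\delta\le\frac12$. Implied constants are absolute unless stated otherwise.

**Feedback Model** Item $i$ has an unknown score $\theta_i>0$. Given the past, a play of $G\subseteq[n]$ is won by $i\in G$ with probability $Pr(i|G)=\theta_i/\sum_{j\in G}\theta_j$. Write $p_{ij}=\theta_i/(\theta_i+\theta_j)$. For the upper bounds, we label and scale the items so that $\theta_1=\max_i\theta_i=1$.

The original pseudocode does not say what to play once fewer than $n_s$ items survive, so we treat both possibilities. Under the *shrinking* convention, smaller sets are allowed from that point on. Under the *fixed-size* convention, they are never allowed.

**Performance Objective** Item $i$ is $\epsilon$-optimal if $p_{i1}>\frac12-\epsilon$. An algorithm is $(\epsilon,\delta)$-PAC if, on every instance, it stops almost surely and returns such an item with probability at least $1-\delta$. A worst-case sample complexity bounds the number of plays on every run.

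**Standard Tools** We use three textbook facts.

- *Ville's inequality* (Ville, 1939): a nonnegative supermartingale started at 1 ever reaches $e^L$ with probability at most $e^{-L}$.
- *Hoeffding's lemma* (Hoeffding, 1963): if $X$ is Bernoulli$(p)$, then $\mathbb E e^{\lambda(p-X)}\le e^{\lambda^2/8}$.
- *The law of the iterated logarithm*, in the weak form that a fair $\pm1$ walk $X_N$ satisfies $\limsup X_N/\sqrt N=\infty$ almost surely.

Theorem 2 needs only the first.

## 4 ESTIMATING PAIRWISE WIN RATIOS AT ALL TIMES

Let $W_{ij}$ count the plays won by $i$ while $j$ was present. Put $N_{ij}=W_{ij}+W_{ji}$ and $P_{ij}=W_{ij}/N_{ij}$. For a radius $r$, let $U_{ij}=P_{ij}+r(N_{ij})$, with $U_{ij}=\infty$ when $N_{ij}=0$. Given $L>0$, define

$$m=\frac{2L}{\epsilon^2},\qquad r_{\rm sqrt}(N)=\sqrt{\frac{L}{2N}},\qquad r_{\rm lin}(N)=\frac\epsilon4+\frac{L}{2\epsilon N}.$$

The original radius is $r_{\rm sqrt}$. The line $Nr_{\rm lin}(N)$ is the tangent to $Nr_{\rm sqrt}(N)$ at $N=m$. For either radius,

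$$r(N)\text{ decreases},\qquad Nr(N)\text{ increases},\qquad r(m)=\epsilon/2.\tag{1}$$

**Lemma 1 (Time-uniform confidence bound)** *Let $r=r_{\rm lin}$ and fix $i\ne j$. However the sets are chosen, with probability at least $1-e^{-L}$ we have $p_{ij}<U_{ij}$ at all times.*

The proof is in Appendix A.1.

## 5 ALGORITHM: DYNAMIC ELIMINATION

### 5.1 Algorithm Overview

*DE* keeps a running winner $i^*$ in the played set $G$. We call the other members of $G$ *challengers*. The original parameters are $\gamma=\lceil n/n_s\rceil$ and $r=r_{\rm sqrt}$.

> **Algorithm 1: Dynamic Elimination (*DE*)**
>
> **Input:** $n,n_s,\epsilon,\delta$, parameter $\gamma\ge1$, radius $r$
>
> **Initialize:** $L\leftarrow\ln(\gamma/\delta)$, $m\leftarrow2L/\epsilon^2$, survivors $S\leftarrow[n]$, a set $G$ of $n_s$ items, some $i^*\in G$
>
> **While** $|S|>1$:
>
> 1. Play $G$ and update $W$.
> 2. If any rule below applies, apply one or more of them, one at a time and in any order. Eliminated items leave both $S$ and $G$.
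>    - **(a)** Eliminate a challenger $j$ with $U_{jj'}<\frac12$ for some $j'\in S\setminus\{j\}$.
>    - **(b)** Eliminate a challenger $j$ with $N_{i^*j}\ge m$ and $P_{i^*j}\ge\frac{1-\epsilon}2$.
>    - **(c)** If a challenger $j$ has $N_{i^*j}\ge m$ and $P_{i^*j}<\frac{1-\epsilon}2$, eliminate $i^*$ and set $i^*\leftarrow j$.
> 3. Refill $G$ to size $n_s$ with unplayed items, as far as they last.
>
> **Output:** $i^*$

**Relation to the original pseudocode** We use the shrinking convention. The running winner leaves only through rule (c): line 11 of the original Algorithm 1 can also remove it, but names no successor. We omit the inheritance of counts by a new running winner. The printed pseudocode recomputes $N$ and $P$ from $W$ after each play, so inherited counts do not persist there either.

### 5.2 Sample Complexity and Correctness of *DE*

**Theorem 1 (Sample complexity and correctness of *DE*)**

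1. *With either radius, DE stops within $(n-1)(2m+1)$ plays. For the original parameters this is $O(B)$.*
2. *With $\gamma=n^2$ and $r=r_{\rm lin}$, DE is $(\epsilon,\delta)$-PAC with worst-case sample complexity $O(\frac n{\epsilon^2}\ln\frac n\delta)$.*

**Proof (sketch)** While the confidence bounds hold, the running winner only improves, and it can eliminate item 1 only if it is itself $\epsilon$-optimal. Whenever no rule applies, the running winner has been present for all wins of every challenger, which caps those wins at $m$. Appendix A.2 has the details.

**Remarks** If $n_s\le(n/\delta)^{1-c}$, then $c\ln\frac n\delta\le\ln\frac n{n_s\delta}$, so part 2 gives $O(B/c)$. The choice $c=\frac12$ covers every setting tabulated in the original experiments.

### 5.3 Why the Original Statement Needs a Repair

**Proposition 1 (The original radius is not PAC)** *Fix $n,n_s,\delta,\gamma$ and let $r=r_{\rm sqrt}$. Then*

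$$\liminf_{\epsilon\to0}\ \sup_\theta\ Pr(\text{the output of DE is not }\epsilon\text{-optimal})\ge1-\frac1n.$$

**Proposition 2 (Lower bound for fixed-size sets)** *Let $\epsilon\le\frac14$. Under the fixed-size convention, every $(\epsilon,\delta)$-PAC algorithm has worst-case sample complexity at least $\frac{n_s}{64\epsilon^2}\ln\frac n4$.*

**Remarks** Proposition 1 refutes the PAC claim for every $\delta<\frac12$. Its proof also applies to the printed pseudocode at $n=n_s=2$, so the failure does not come from our reading. For $n_s=n$ and fixed $\delta$, the bound in Proposition 2 exceeds $B$ by a factor of order $\ln n$. Both proofs are in Appendix A.5.

## 6 COMPARING TWO ITEMS INSIDE A LARGER SET

A good item wins a set of size $k$ with probability at least $1/(2k)$, whatever else is in the set. We can therefore measure evidence by elapsed plays, without tracking how many of them a given pair has won.

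**Lemma 2 (A worse item rarely leads)** *Let $\eta>0$, $\theta_i\ge\frac12$ and $\theta_j\le\theta_i-2\eta$. Suppose $i$ and $j$ are played together in consecutive sets of size $k$, whose other members are chosen adaptively. Let $D_s$ be the wins of $j$ minus the wins of $i$ in the first $s$ of these plays. For every $L>0$,*

$$Pr\left(\exists s:\ D_s\ge0\ \text{ and }\ \eta D_s+\frac{s\eta^2}{2k}\ge L\right)\le e^{-L}.$$

The proof is in Appendix A.3.

## 7 ALGORITHM: DYNAMIC ELIMINATION BY PAIRING

### 7.1 Algorithm Overview

The factor $\ln n$ in Theorem 1 comes from a union bound over opponents. *Dynamic Elimination by Pairing* (*DEP*) gives each item one opponent per round, although it shares the played set with many others. As in *DE*, an item is eliminated as soon as its comparison is decided, and the freed places are refilled at once.

The parameter $f$ is the smallest set size used. Take $f=2$ under the shrinking convention and $f=n_s$ under the fixed-size convention. To *pad* a set is to add arbitrary other items, which may already have been eliminated.

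> **Algorithm 2: Dynamic Elimination by Pairing (*DEP*)**
>
> **Input:** $n,n_s,\epsilon,\delta,f$
>
> **Initialize:** $S\leftarrow[n]$, and for $\ell\ge0$, $\eta_\ell\leftarrow\frac\epsilon8(\frac34)^\ell$, $\delta_\ell\leftarrow\delta/2^{\ell+1}$
>
> **For** rounds $\ell=1,2,\dots$, as long as $|S|>f$ at the start of the round:
>
> 1. Set $k\leftarrow\min(n_s,|S|)$. Split $S$ into a list of disjoint pairs. An unpaired item survives the round.
> 2. **While** the list is not empty:
>    - Call its first $\lfloor k/2\rfloor$ pairs *active* (all of them, if there are fewer). Play their union, padded to $k$ items.
>    - For each active pair, let $s$ be the number of plays for which it has been active. Let $D\ge0$ be the gap between its members' wins in those plays. If
>    $$\eta_\ell D+\frac{s\eta_\ell^2}{2k}\ge\ln\frac1{\delta_\ell},$$
>    remove the member with fewer wins from $S$ (either one, if tied) and delete the pair from the list.
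>
> **Final:** Pad $S$ to $f$ items and play this set $\lceil2f\eta_0^{-2}\ln(f/\delta_0)\rceil$ times.
>
> **Output:** an item with the most wins in the final

### 7.2 Sample Complexity and Correctness of *DEP*

**Theorem 2 (Sample complexity and correctness of *DEP*)** *DEP is $(\epsilon,\delta)$-PAC with worst-case sample complexity*

$$O\left(\frac{n\ln(1/\delta)+f\ln f}{\epsilon^2}\right).$$

*Under the shrinking convention this is $O(\frac n{\epsilon^2}\ln\frac1\delta)$, and hence $O(\frac{n}{\epsilon^2}\ln\frac{n}{n_s\delta})$, for all $2\le n_s\le n$.*

**Proof (sketch)** Follow item 1, then the item that eliminates it, and so on. By Lemma 2, round $\ell$ lowers the followed score by less than $2\eta_\ell$, except with probability $\delta_\ell$. The survivors halve in each round, so the round lengths form a convergent series. Appendix A.4 has the details.

**Remarks** Under the fixed-size convention with $\epsilon\le\frac14$, *DEP* attains $O(B)$ whenever any algorithm does. Indeed, if some PAC algorithm always stops within $CB$ plays, Proposition 2 gives $n_s\ln(n_s)/\epsilon^2\le(64C+2)B$.

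For this convention, Saha & Gopalan (2019) also prove that every PAC algorithm needs $\Omega(\frac n{\epsilon^2}\ln\frac1{2.4\delta})$ expected plays on some instance when $\epsilon\le1/\sqrt8$. Together with Proposition 2 and Theorem 2, this shows that for $\epsilon,\delta\le\frac14$ the optimal worst-case sample complexity is

$$\Theta\left(\frac{n\ln(1/\delta)+n_s\ln n_s}{\epsilon^2}\right).$$

## 8 CONCLUSION

Dynamic elimination can be analyzed with one supermartingale and a deterministic count, without inherited estimates. The original PAC claim fails. A linear confidence boundary restores it at the claimed rate when $n_s\le(n/\delta)^{1-c}$. We do not obtain the remaining range with the single running winner of *DE*, but pairing the items covers it. Our results concern the worst case only, and the practical performance of the two repairs remains to be tested.

## REFERENCES

Anonymous. Dynamic elimination for PAC optimal item selection from relative feedback. Manuscript under double-blind review, n.d.

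Eyal Even-Dar, Shie Mannor, and Yishay Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105, 2006.

Moein Falahatgar, Alon Orlitsky, Venkatadheeraj Pichapati, and Ananda Theertha Suresh. Maximum selection and ranking under noisy comparisons. In *International Conference on Machine Learning*, 2017. arXiv:1705.05366.

R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 35(1):36–72, 1964.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Steven R. Howard, Aaditya Ramdas, Jon McAuliffe, and Jasjeet Sekhon. Time-uniform Chernoff bounds via nonnegative supermartingales. *Probability Surveys*, 17:257–317, 2020.

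Bruce Levin and Herbert Robbins. Selecting the highest probability in binomial or multinomial trials. *Proceedings of the National Academy of Sciences*, 78(8):4663–4666, 1981.

Edward Paulson. A sequential procedure for selecting the population with the largest mean from $k$ normal populations. *Annals of Mathematical Statistics*, 35(1):174–180, 1964.

Wenbo Ren, Jia Liu, and Ness B. Shroff. PAC ranking from pairwise and listwise queries: Lower bounds and upper bounds. arXiv:1806.02970, 2018.

Aadirupa Saha and Aditya Gopalan. PAC battling bandits in the Plackett-Luce model. In *Algorithmic Learning Theory*, pp. 700–737, 2019.

Aadirupa Saha and Aditya Gopalan. Best-item learning in random utility models with subset choices. In *International Conference on Artificial Intelligence and Statistics*, pp. 4281–4291, 2020.

Jean Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

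## A PROOFS

### A.1 Proof of Lemma 1

Let $M=\exp\big(2\epsilon(p_{ij}N_{ij}-W_{ij})-\epsilon^2N_{ij}/2\big)$. A play changes $M$ only if it contains both items and one of them wins. Given this event and the past, $i$ wins with probability $p_{ij}$. Hoeffding's lemma with $\lambda=2\epsilon$ thus shows that $M$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-L}$ we always have $M<e^L$. For $N_{ij}\ge1$, this rearranges to $p_{ij}<U_{ij}$. ■

### A.2 Proof of Theorem 1

#### A.2.1 Proof of correctness

Since $n^2e^{-L}=\delta$, with probability at least $1-\delta$ the conclusion of Lemma 1 holds for all ordered pairs. Assume that it does. By (1), $p_{ij}<P_{ij}+\epsilon/2$ whenever $N_{ij}\ge m$.

Rule (c) then applies only if $p_{i^*j}<\frac12$. So the score of the running winner never decreases, and (c) never eliminates item 1. Nor does (a), because $U_{1j}>p_{1j}\ge\frac12$. If (b) eliminates item 1, then $p_{1i^*}<P_{1i^*}+\frac\epsilon2\le\frac12+\epsilon$, so this running winner and all later ones are $\epsilon$-optimal. Otherwise item 1 is the output.

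#### A.2.2 Proof of sample complexity upper bound

Call a play *quiet* if no rule applies after it. At most $n-1$ plays are not quiet. After a quiet play, every challenger $j$ has $N:=N_{i^*j}<m$.

We claim that after a quiet play, no challenger $j$ entered $G$ earlier than $i^*$. Otherwise $i^*$ was promoted by (c), so it has more than $(1+\epsilon)m/2$ wins, all with $j$ present. By (1),

$$NU_{ji^*}=N-W_{i^*j}+Nr(N)<N-\frac{(1+\epsilon)m}2+\frac{\epsilon m}2<\frac N2.$$

Rule (a) would then apply, a contradiction.

So when a challenger $j$ wins a quiet play, all its wins so far are counted in $N_{i^*j}<m$. Challengers therefore win at most $(n-1)m$ quiet plays in total.

The eliminations cut the run into at most $n-1$ stretches in which $G$ and $i^*$ are fixed. In each stretch $i^*$ wins fewer than $m$ quiet plays, since each of its wins raises $N_{i^*j}$ for every challenger $j$. The total is at most $(n-1)(2m+1)$ plays. Substituting $m=2\epsilon^{-2}\ln(\gamma/\delta)$ gives both stated rates. ■

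### A.3 Proof of Lemma 2

Since the scores lie in $(0,1]$, we have $\eta<\frac12$ and $\theta_j\le(1-\eta)^2\theta_i$. In each play, $a=Pr(i|G)$ and $b=Pr(j|G)$ therefore satisfy $a\ge\frac1{2k}$ and $b\le(1-\eta)^2a$. The play multiplies $(1-\eta)^{-D_s}$ by a factor with conditional mean

$$1-a\eta+\frac{b\eta}{1-\eta}\le1-a\eta^2\le e^{-\eta^2/(2k)}.$$

Hence $M_s=(1-\eta)^{-D_s}e^{s\eta^2/(2k)}$ is a supermartingale with $M_0=1$. When $D_s\ge0$, we have $\ln M_s\ge\eta D_s+s\eta^2/(2k)$. Ville's inequality completes the proof. ■

### A.4 Proof of Theorem 2

#### A.4.1 Proof of correctness

Note that $\sum_{\ell\ge0}2\eta_\ell=\epsilon$ and $\sum_{\ell\ge0}\delta_\ell=\delta$. Follow item 1, and whenever the followed item is eliminated, follow its opponent instead. Say that round $\ell$ *fails* if it lowers the followed score by at least $2\eta_\ell$.

Until a round fails, the followed score is at least $1-\epsilon\ge\frac12$. Apply Lemma 2 conditionally on the history at the moment the followed item's pair becomes active. It shows that round $\ell$ is the first to fail with probability at most $\delta_\ell$.

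Suppose no round fails, and let $i$ be the followed item in the final. Apply Lemma 2 with $k=f$ and $L=\ln(f/\delta_0)$. Each finalist $j$ with $\theta_j\le\theta_i-2\eta_0$ ends with at least as many wins as $i$ with probability at most $\delta_0/f$. So the output is such an item with probability at most $\delta_0$.

With probability at least $1-\delta$, the output $j$ therefore has $\theta_j\ge1-\epsilon$. Then $p_{j1}\ge\theta_j/2>\frac12-\epsilon$.

#### A.4.2 Proof of sample complexity upper bound

Round $\ell$ starts with $n_\ell=\lceil n/2^{\ell-1}\rceil\le4n/2^\ell$ items, and $k\le n_\ell$. A pair stays active until it is decided, which takes at most

$$T_\ell=\lceil2k\eta_\ell^{-2}\ln(1/\delta_\ell)\rceil\le3k\eta_\ell^{-2}\ln(1/\delta_\ell)$$

plays. Every $T_\ell$ consecutive plays thus either finish the round or decide at least $\lfloor k/2\rfloor\ge k/3$ pairs. The round lasts at most $(\frac{3n_\ell}{2k}+1)T_\ell\le8n_\ell\eta_\ell^{-2}\ln(1/\delta_\ell)$ plays. Summing over the rounds gives

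$$O\left(\frac n{\epsilon^2}\sum_{\ell\ge1}\left(\frac89\right)^\ell\ln\frac{2^{\ell+1}}\delta\right)=O\left(\frac n{\epsilon^2}\ln\frac1\delta\right).$$

The final adds $O(f\epsilon^{-2}\ln(f/\delta))$ plays, and $f\le n$. ■

### A.5 Proofs of the negative results

Let $Pr_0$ denote the law of a run when all scores equal 1. For $a\in[n]$, let $Pr_a$ denote the law when $\theta_a$ is raised to $1+\alpha$, where $\alpha=8\epsilon$. For $\epsilon\le\frac14$ we have $\frac1{2+\alpha}\le\frac12-\epsilon$, so $a$ is the only $\epsilon$-optimal item of that instance.

#### A.5.1 Proof of Proposition 1

Let $DE_\infty$ be *DE* with rule (a) alone. With $r=r_{\rm sqrt}$, it does not depend on $\epsilon$.

Under $Pr_0$, it stops almost surely. Otherwise, after the last elimination, $i^*$ and some challenger $j$ would be played together forever. The difference $W_{i^*j}-W_{ji^*}$, indexed by $N=N_{i^*j}$, is a fair walk, so it would eventually exceed $\sqrt{2LN}$. This is exactly the condition $U_{ji^*}<\frac12$, which forces another elimination.

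Choose an item $a$ that $DE_\infty$ outputs with $Pr_0$-probability at most $1/n$. Let $E_t$ be the event that $DE_\infty$ eliminates $a$ within $t$ plays. Then $\lim_{t\to\infty}Pr_0(E_t)\ge1-1/n$.

Fix $t$ and let $\epsilon\to0$. Eventually $m>t$, so *DE* and $DE_\infty$ agree for the first $t$ plays. Also $Pr_a(E_t)\to Pr_0(E_t)$, because $E_t$ involves only finitely many histories. The limit inferior in the proposition is therefore at least $Pr_0(E_t)$. Now let $t\to\infty$. ■

**Remarks** Rule (c) never applies in these $t$ plays, so inheritance cannot affect the conclusion. At $n=n_s=2$, the printed pseudocode lets rule (a) remove either item and then stops. The same proof applies, and each item is removed with $Pr_0$-probability $\frac12$.

#### A.5.2 Proof of Proposition 2

Write $k=n_s$. Let $T$ be the worst-case sample complexity, and add ignored plays so that every run has exactly $T$ plays. Choose $a$ such that the event $E=\{\text{the output is }a\}$ has $Pr_0(E)\le1/n$.

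The likelihood ratio $Z$ of $Pr_a$ to $Pr_0$ has one factor per play. The factor is 1 if $a$ is not played. Otherwise its conditional second moment under $Pr_0$ is

$$\frac{k\left(k-1+(1+\alpha)^2\right)}{(k+\alpha)^2}=1+\frac{(k-1)\alpha^2}{(k+\alpha)^2}\le e^{\alpha^2/k}.$$

Hence $\mathbb E_0Z^2\le e^{T\alpha^2/k}$. By the PAC property and the Cauchy–Schwarz inequality,

$$\frac14\le Pr_a(E)^2\le Pr_0(E)\,\mathbb E_0Z^2\le\frac1n\,e^{64T\epsilon^2/k}.$$

Solving for $T$ gives the bound. ■
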